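# Exact Marginal Likelihoods for Embedded Classifiers and Additive Models: Hardness under Every Thick Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Dirichlet priors, the marginal likelihood of a probability table or a decision graph is a ratio of Gamma functions. We ask whether a suitable prior could make exact scoring feasible for other local models in a Bayesian network. For softmax and probit regression, noisy-OR, noisy-MAX, and polynomial-size embedded Bayesian network classifiers (EBNCs), we show that computing the marginal likelihood to exponentially small error is NP-hard under *every* thick prior on the model. Thickness requires only that neighborhoods of inverse-polynomial radius have at least inverse-exponential mass. We also determine which strictly positive models have a closed-form score, meaning a finite sum of Gamma terms, under some prior. For a binary node, they are the finite unions of decision graphs in which leaves may be fixed and the two states may be exchanged. For more states we obtain a staged-tree analogue, assuming that each row of the table has a prior density. In particular, under priors with a density, an EBNC has no closed-form score unless it is a full table over its Markov blanket.

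## 1 Introduction

Bayesian methods for learning a network compare structures by their marginal likelihoods. With complete data and Dirichlet priors, these can be computed exactly when the local distribution functions are full tables, decision trees, or decision graphs (Cooper and Herskovits, 1992; Friedman and Goldszmidt, 1996; Chickering et al., 1997). Other parsimonious models are scored approximately. Examples are causal-independence models (Meek and Heckerman, 1997) and the *embedded Bayesian network classifiers*, or EBNCs, of Heckerman and Meek (2019). The latter authors note that they have no exact method for a non-trivial EBNC, and turn to an asymptotic approximation.

A hardness proof for one prior would not settle whether an exact method exists. Tables are easy to score because the prior is chosen to suit them, and an equally suitable prior for an EBNC or a logistic regression might have been overlooked. In this paper, we rule out that possibility in two senses. Unless P = NP, no prior that spreads its mass well enough to learn these models has a polynomial-time exact score. Unconditionally, no prior with a density gives them a score in Gamma functions, except when the model is a full table.

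In Section 2, we define additive models and thick priors. In Section 3, we prove that exact scoring of an additive model is NP-hard under every thick prior. In Section 4, we transfer this result to EBNCs whose size is polynomial in the number of relevant inputs. In Section 5, we characterize the models that have a closed-form score, for arbitrary priors when the node is binary and under a density assumption otherwise. In Section 6, we apply the characterization to additive models and EBNCs.

Conjugate families for regression are known, but their normalizing constants remain high-dimensional integrals (Chen and Ibrahim, 2003; Durante, 2019). Standard hardness results for integration concern a fixed measure (Dyer and Frieze, 1988; Baldoni et al., 2011). From Baldoni et al. we take the idea of finding a clique number by integrating a high power, and from Nesterov (2003) the cubic form that encodes it. The new step is to build the integrand from likelihoods alone, so that almost nothing need be known about the prior. Closest to Section 5 are the descriptions of rational maximum-likelihood estimators by Huh (2014) and Duarte et al. (2021). Characterizations of the Dirichlet prior, such as that of Geiger and Heckerman (1997), start from unrestricted tables and independence assumptions. We assume neither.

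The hardness results concern exact computation, by which we mean exponentially small error. They do not exclude Monte Carlo approximation, which is efficient for some of the same priors.

Our notation is as follows. The node $Y$ has a fixed number $k\ge2$ of states, $1,\dots,k$. Its parents $\mathbf X$, called *inputs*, each have finitely many states and at least two. A *table* consists of one distribution $p(\cdot|\mathbf x)$, called a *row*, for each configuration $\mathbf x$. All probabilities are strictly positive. A data set $D$ is a list of $N$ cases $(\mathbf x_l,y_l)$. For a model with parameters $\mathbf w$ and prior $\mu$, we write

$$p(D|\mathbf w)=\prod_{l=1}^N p(y_l|\mathbf x_l,\mathbf w),\qquad Z(D)=\int p(D|\mathbf w)\,d\mu(\mathbf w).$$

When different nodes have independent parameters, the marginal likelihood of a network is a product of such factors $Z(D)$.

## 2 Additive Models and Thick Priors

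In a naive-Bayes classifier, each active input adds a fixed vector to the log odds of $Y$. In a noisy-OR, each active input subtracts a fixed amount from the log probability that $Y$ is off. The following definition covers both.

**Definition** *Let $f$ be a $C^4$ diffeomorphism from an open set $\Omega\subseteq\mathbb R^{k-1}$ onto an open set of distributions for $Y$. Let $C\subseteq\mathbb R^{k-1}$ be a closed convex cone with nonempty interior. The additive model for $n$ binary inputs is*

$$p(y|\mathbf x,\mathbf w)=f_y\Big(w_0+\sum_{i=1}^n x_iw_i\Big),\qquad \mathbf x\in\{0,1\}^n,$$

*where $w_1,\dots,w_n\in C$ and every argument of $f$ is required to lie in $\Omega$.*

Softmax and binary probit regression have $\Omega=C=\mathbb R^{k-1}$. The leaky noisy-MAX has $p(Y\le y)=e^{-\eta_y}$, with $\Omega=\{\eta_1>\dots>\eta_{k-1}>0\}$ and $C$ its closure. For $k=2$ this is the leaky noisy-OR.

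Given priors $\mu_n$, one for each number of inputs, the *scoring problem* takes $n$, a data set $D$, and an integer $b$ written in unary. It asks for a rational number within $2^{-b}$ of $Z(D)$.

Some condition on the priors is needed for hardness, and full support is not enough. For softmax regression, put mass $2^{-j}$ on the $j$th vector in an efficient enumeration of the rational parameter vectors. The first $b+1$ terms then determine $Z(D)$ to the required accuracy. We exclude such priors with a prior-mass condition of the kind used in Bayesian asymptotics (e.g., Ghosal et al., 2000).

Let $\mathcal O$ be an open ball whose closure lies in $\Omega$, and let $c$ be a positive integer. Call $\mathbf w$ *central* if $w_0\in\mathcal O$, and $w_i\in C$ and $|w_i|\le n^{-c}$ for $i\ge1$. We always take $c$ large enough that, for $n\ge2$ and central $\mathbf w$, all arguments of $f$ lie in one compact subset of $\Omega$.

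**Definition** *The priors $\mu_n$ are thick if, for some $\mathcal O$ and $c$,*

$$\mu_n\{\mathbf w':\max_i|w_i'-w_i|\le1/t\}\ \ge\ 2^{-(nt)^c}$$

*for all integers $n,t\ge2$ and all central $\mathbf w$.*

Independent Gaussian, Laplace, or Cauchy priors with fixed hyperparameters on regression weights are thick. So are their spike-and-slab versions, and uniform priors on noisy-OR probabilities. A thick prior need not have a density, independent coordinates, or a computable description.

In fact, thickness is necessary for learning from polynomially many cases, in the following sense.

**Proposition 1** *Suppose that, for some $\mathcal O$ and $c$,*

$$\log Z(D)\ge\log p(D|\mathbf w)-N/t$$

*for all $n,t\ge2$, all central $\mathbf w$, and all data sets with $N\ge(nt)^c$ cases. Then the priors are thick.*

**Proof:** Fix $t$ and a central $\mathbf w$. Let $D$ contain $J$ cases at the zero configuration and at each unit vector, with frequencies within $1/J$ of the probabilities given by $\mathbf w$. No table has likelihood greater than $e^{O(n/J)}p(D|\mathbf w)$.

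Let $\mathcal B$ be the ball in the definition of thickness. If $\mathbf w'\notin\mathcal B$, then the argument of $f$ changes by at least $1/(2t)$ at one of these $n+1$ configurations. That row changes by at least a constant times $1/t$. By Pinsker's inequality, there is a constant $a>0$ such that, for $J\ge(n+t)/a$, the ratio $p(D|\mathbf w')/p(D|\mathbf w)$ is at most $2$ everywhere and at most $2e^{-2aJ/t^2}$ outside $\mathcal B$.

Apply the hypothesis with $\lceil(n+1)t^2/a\rceil$ in place of $t$, taking $J$ to be a sufficiently large polynomial in $n$ and $t$. We obtain

$$e^{-aJ/t^2}\le2\mu_n(\mathcal B)+2e^{-2aJ/t^2}.$$

Hence $\mu_n(\mathcal B)\ge\frac14e^{-aJ/t^2}$, which is thickness with a larger $c$. □

## 3 The Complexity of the Marginal Likelihood

Suppose that $\Phi(\mathbf w)\ge0$ is a polynomial in the likelihoods of three data sets. Then $\int\Phi^L d\mu$ is a linear combination of polynomially many marginal likelihoods. Its $L$th root is close to the maximum of $\Phi$, provided that the prior has enough mass near a maximizer. We shall choose $\Phi$ so that this maximum reveals the clique number of a graph.

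We need two lemmas. The first says that the log likelihood of a finite-state variable cannot be quadratic.

**Lemma 1** *Every open ball in $\Omega$ contains a point $\eta^*$ such that $\pi=f(\eta^*)$ is rational and, for some state $y^*$, the third derivative of $\log f_{y^*}$ at $\eta^*$ is not zero.*

**Proof:** Suppose that every $\log f_y$ equals a polynomial $q_y$ of degree at most two on the ball. By analyticity, $\sum_ye^{q_y}=1$ everywhere. Along any line, each $q_y$ is bounded above, so it is constant or tends to $-\infty$. Passing to the limit shows that the constant terms $e^{q_y}$ already sum to one. Thus there are no other terms and $f$ is constant, a contradiction.

Some third derivative is therefore nonzero on an open subset of the ball. The image of this subset is open and contains a rational distribution. □

The second lemma is known (Nesterov, 2003; see also Hillar and Lim, 2013). Let $H$ be a graph with at least one edge and clique number $\omega$. Let $I$ be the set of its vertices and edges together, and put $m=|I|$. Let $\mathcal T\subseteq I^3$ contain the six orderings of $(i,j,e)$ for each edge $e=\{i,j\}$. Define the symmetric trilinear form

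$$B(a,a',a'')=\sum_{(r_1,r_2,r_3)\in\mathcal T}a_{r_1}a'_{r_2}a''_{r_3}.$$

**Lemma 2** *Let $\tau=\sqrt{\frac83(1-1/\omega)}$. Then $|B(a,a',a'')|\le\tau|a||a'||a''|$ in the Euclidean norm, and $B(a,a,a)=\tau$ for some nonnegative unit vector $a$.*

**Proof:** The norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal (Banach, 1938). Let $a$ be a unit vector, which we may take to be nonnegative, and let $s$ be its squared length on the vertices. Maximizing over the edge coordinates gives

$$6\sqrt{1-s}\,\Big(\sum_{\{i,j\}\text{ an edge}}a_i^2a_j^2\Big)^{1/2}.$$

The sum has maximum $s^2(1-1/\omega)/2$ (Motzkin and Straus, 1965). The best choice of $s$ is $2/3$, which gives $\tau$. □

**Theorem 1** *For every additive model and every thick sequence of priors on it, the scoring problem is NP-hard under polynomial-time Turing reductions. So is computing the predictive probability $p(y|\mathbf x,D)$ to within $2^{-b}$. Both statements hold even if every case has at most three active inputs.*

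**Proof:** Choose $\eta^*\in\mathcal O$, $\pi$, and $y^*$ by Lemma 1. Let $\nu$ be a common denominator of the entries of $\pi$, and put

$$g(\eta)=\log\frac{f_{y^*}(\eta)}{\pi_{y^*}},\qquad \delta(\eta)=\nu\sum_y\pi_y\log\frac{\pi_y}{f_y(\eta)}.$$

The function $\delta$ is a multiple of a Kullback–Leibler divergence. It is nonnegative, and because $f$ is a diffeomorphism, it is small only near $\eta^*$. Its Hessian there is positive definite. Hence, for a suitable Euclidean norm,

$$\delta(\eta^*+v)=\|v\|^2(1+O(\|v\|)).$$

Let $G$ be the third derivative of $g$ at $\eta^*$. Let $\gamma$ be the maximum of $|G(v_1,v_2,v_3)|$ over $v_1,v_2,v_3\in C$ with $\|v_j\|=1$. Since $C$ has nonempty interior, $\gamma>0$. Constants in $O(\cdot)$ depend only on these fixed objects.

Given $H$, use $n=3m$ inputs indexed by $I\times\{1,2,3\}$. For a sufficiently large integer constant $A$, set

$$M=An^{2c+12},\qquad L=M(nM^2)^c,\qquad \beta=mM^{-1/4}\le A^{-1/4}m^{-2}.$$

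*The integrand.* Let $\mathbf w^*=(\eta^*,0,\dots,0)$ and $\Lambda_D(\mathbf w)=p(D|\mathbf w)/p(D|\mathbf w^*)$. We construct three data sets.

For each state $y$, the set $D_0$ contains $M\nu\pi_y$ cases with outcome $y$ at the zero configuration, and $\nu\pi_y$ such cases at each unit vector. Thus

$$\Lambda_{D_0}=e^{-K},\qquad K(\mathbf w)=M\delta(w_0)+\sum_{i=1}^n\delta(w_0+w_i).$$

Next, take each $(r_1,r_2,r_3)\in\mathcal T$ and each subset $S$ of the inputs $(r_1,1),(r_2,2),(r_3,3)$. Form a case with outcome $y^*$ in which exactly the inputs in $S$ are active. Put it in $D_+$ if $|S|$ is odd and in $D_-$ if $|S|$ is even. Define

$$W=\Lambda_{D_+}-\Lambda_{D_-},\qquad \Phi=W^2e^{-MK},\qquad \Phi^*=\frac{\gamma^2\tau^2}{(eM)^3}.$$

We claim that

$$\Big(\int\Phi^L\,d\mu_n\Big)^{1/L}=\Phi^*\,(1+O(\beta)).\tag{1}$$

*An upper bound.* Write $K(\mathbf w)=\rho^2$. The sets $D_\pm$ have $O(m)$ cases, so $|W|\le e^{O(m)}$ everywhere. If $\rho>M^{-1/4}$, then $\Phi\le e^{O(m)-\sqrt M}\le\Phi^*$.

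Suppose that $\rho\le M^{-1/4}$. The definition of $K$ gives

$$\|w_0-\eta^*\|=O(\rho/\sqrt M),\qquad \sum_{i\ge1}\|w_0-\eta^*+w_i\|^2\le\rho^2(1+O(\rho)).$$

By the triangle inequality, $\sum_{i\ge1}\|w_i\|^2\le\rho^2(1+O(\beta))$. Put

$$P(\mathbf w)=\sum_{(r_1,r_2,r_3)\in\mathcal T}G(w_{r_1,1},w_{r_2,2},w_{r_3,3}).$$

Bound each term by $\gamma$ times a product of three norms. Lemma 2 and the arithmetic–geometric mean inequality then give

$$|P(\mathbf w)|\le\gamma\tau\Big(\frac13\sum_{i\ge1}\|w_i\|^2\Big)^{3/2}\le\frac{\gamma\tau\rho^3}{\sqrt{27}}(1+O(\beta)).\tag{2}$$

A triple of inputs with weights $v_1,v_2,v_3$ contributes to $\log(\Lambda_{D_+}/\Lambda_{D_-})$ the third difference

$$\sum_{S\subseteq\{1,2,3\}}(-1)^{3-|S|}g\Big(w_0+\sum_{j\in S}v_j\Big)=\int_{[0,1]^3}g'''\Big(w_0+\sum_js_jv_j\Big)(v_1,v_2,v_3)\,ds.$$

This equals $G(v_1,v_2,v_3)+O(\rho^4)$. Summing, we obtain $\log(\Lambda_{D_+}/\Lambda_{D_-})=P+O(m\rho^4)$. Also $\log\Lambda_{D_-}=O(m\rho)$. Since $P=O(\rho^3)$ and $m\rho\le\beta$, it follows that

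$$W=P+O(m\rho^4).\tag{3}$$

Now $4/3\le\tau^2\le8/3$, and $\rho^6e^{-M\rho^2}$ has maximum $27/(eM)^3$. Equations 2 and 3 therefore give $\Phi\le\Phi^*(1+O(\beta))$ throughout the model.

*A lower bound.* Take $a$ from Lemma 2 and $v_1,v_2,v_3\in C$ attaining $\gamma$. Define

$$w_0^\circ=\eta^*,\qquad w^\circ_{r,j}=M^{-1/2}a_rv_j.$$

This point is central. It satisfies $\sum_{i\ge1}\|w_i^\circ\|^2=3/M$ and $|P(\mathbf w^\circ)|=\gamma\tau M^{-3/2}$.

If $\max_i|w_i-w_i^\circ|\le M^{-2}$, then

$$MK(\mathbf w)=3+O(\beta),\qquad P(\mathbf w)=P(\mathbf w^\circ)+O(mM^{-3}).$$

By Equation 3, $\Phi(\mathbf w)=\Phi^*(1+O(\beta))$ on this ball. By thickness, the ball has mass at least $2^{-(nM^2)^c}$. The $L$th root of that number is $2^{-1/M}=1-O(\beta)$, which proves Equation 1.

*The computation.* Let $D^{(j)}$ consist of $2L-j$ copies of $D_+$, $j$ copies of $D_-$, and $ML$ copies of $D_0$. By the binomial theorem,

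$$\int\Phi^L\,d\mu_n=\sum_{j=0}^{2L}(-1)^j\binom{2L}{j}\frac{Z(D^{(j)})}{p(D^{(j)}|\mathbf w^*)}.\tag{4}$$

The data sets have polynomial size. Each denominator is a product of entries of $\pi$, so the coefficients are known rationals of polynomial bit length. By Equation 1, the integral is at least $2^{-\mathrm{poly}(m)}$. Queries with $b=\mathrm{poly}(m)$ therefore determine it within a factor of two, and its $L$th root within a factor $1+O(\beta)$.

Repeat the computation for a graph with the same $m$ and only one edge, whose clique number is two. The ratio of the two roots is

$$2(1-1/\omega)(1+O(\beta)).$$

Distinct values of $2(1-1/\omega)$ differ by at least $2/m^2$. For large enough $A$, the ratio determines $\omega$.

Finally, $Z(D)$ is a product of $N$ predictive probabilities. Scoring thus reduces to prediction with $O(\log N)$ additional bits. □

The reduction depends on the priors only through $\mathcal O$ and $c$. At most one input from each copy of $I$ is ever active, so it also applies to a node with just three parents, each having $m+1$ states.

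Two examples show the limits of the theorem. For softmax regression with a standard Gaussian prior, the integrand defining $Z(D)$ is log-concave. Relative error $\epsilon$ can then be achieved in randomized time polynomial in the input size and $1/\epsilon$ (Lovász and Vempala, 2006). High precision, which Equation 4 needs because of cancellation, is therefore essential to the statement. Also, linear regression with known Gaussian noise is exactly tractable under a Gaussian prior. Its log likelihood is quadratic, which is the case that Lemma 1 excludes for finite-state variables.

## 4 The Complexity of Scoring an EBNC

An EBNC takes $p(y|\mathbf x)$ from a second Bayesian network for $Y$ and $\mathbf X$, which we call the *inner network*. The inner network has ordinary tables, with entries $\boldsymbol\theta$. As in Heckerman and Meek (2019, Equation 4),

$$\log\frac{p(y|\mathbf x,\boldsymbol\theta)}{p(1|\mathbf x,\boldsymbol\theta)}=\log\frac{\theta(y|\mathbf{pa}_Y)}{\theta(1|\mathbf{pa}_Y)}+\sum_{X_j\text{ a child of }Y}\log\frac{\theta(x_j|\mathbf{pa}_j^y)}{\theta(x_j|\mathbf{pa}_j^1)},\tag{5}$$

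where $\mathbf{pa}_j^y$ is the configuration of the parents of $X_j$ with $Y=y$. The inputs that occur in Equation 5 form the Markov blanket of $Y$.

A naive-Bayes EBNC with binary inputs is an additive model, so Theorem 1 applies directly. No other structure of polynomial size avoids the difficulty.

**Theorem 2** *Fix $k$. For each $n$, let an EBNC be given whose Markov blanket has at least $n$ variables. Suppose that its inner tables have $\mathrm{poly}(n)$ entries and that its inner structure can be computed in time $\mathrm{poly}(n)$.*

*Suppose also that the priors are thick in the following sense. For some $c$, all $n,t\ge2$, and all $\boldsymbol\theta$ with entries at least $1/t$, the classifiers whose probabilities are all within $1/t$ of $p(y|\mathbf x,\boldsymbol\theta)$ have prior mass at least $2^{-(nt)^c}$. Then scoring and prediction to within $2^{-b}$ are NP-hard.*

**Proof:** Every family in the inner network has at most $s=O(\log n)$ members. If $Y$ has $h$ children, then $n\le s(h+1)$. Join two children when they occur in the same term of Equation 5. The resulting graph has average degree at most $s^2$, so the minimum-degree greedy algorithm finds an independent set of size at least $h/(1+s^2)$. Consequently, for a constant $n_0$ and any $n'$, the EBNC numbered $n=n_0(n')^2$ has $n'$ children of which no two share a term.

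Restrict each of these children to its first two states, and hold the other inputs fixed. By Equation 5, the classifier becomes an additive softmax model with $n'$ inputs. Its prior induces a prior on $\mathbf w$, and the two have the same marginal likelihood on these configurations. It remains to show that the induced priors are thick.

Let $|w_0|\le1$ and $|w_i|\le1/n'$. Index coordinates by $y=2,\dots,k$, and put $w_{i1}=0$. Given $Y=y$, let the $i$th selected child have a distribution proportional to $(1,e^{w_{iy}},1,\dots,1)$, whatever its other parents. Make the tables of the other inputs uniform.

Switching the $i$th child to its second state adds $w_i$ to the log odds. At the zero configuration, the children contribute $O(\sum_{i\ge1}|w_i|)=O(1)$ in total. A table for $Y$ with entries bounded below by a constant therefore gives the intercept $w_0$. Thus $\mathbf w$ is realized by a $\boldsymbol\theta$ with entries at least $1/\mathrm{poly}(n)$.

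At the zero configuration and the unit vectors, the resulting probabilities are bounded below by a constant. Changing them by at most $1/t'$, for large $t'$, changes each $w_i$ by $O(1/t')$. The hypothesis with $t'=t\cdot\mathrm{poly}(n)$ now gives thickness, and Theorem 1 applies. □

The theorem covers tree-augmented naive Bayes and all efficiently constructible inner structures with bounded in-degree and bounded numbers of states. Independent uniform priors on the inner tables satisfy its hypothesis.

## 5 Closed Forms for the Marginal Likelihood

The preceding results concern growing models. They leave open whether a particular small model has a formula for its score. We now consider this question for arbitrary sets of tables.

Number the configurations $x=1,\dots,q$. A *cell* is a pair $i=(x,y)$, and $p_i=p(y|x)$. Let $\mu$ be a prior on the space of strictly positive tables; supports and closures are taken in this space. The score depends only on the vector $u$ of cell counts:

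$$Z(u)=\int\prod_ip_i^{u_i}\,d\mu(p).$$

**Definition** *A Gamma term is a function*

$$R(u)\,e^{\kappa\cdot u}\prod_j\Gamma(\ell_j(u)+\alpha_j)^{\epsilon_j},$$

*where $R$ is a nonzero rational function, the $\ell_j$ are linear forms with integer coefficients, $\epsilon_j=\pm1$, and each Gamma value is finite at all count vectors. Constants may be complex. The score has a closed form if it equals a finite sum of Gamma terms at all count vectors outside the zero set of some nonzero polynomial.*

This is a multivariate version of the notion of closed form used in symbolic summation (Petkovšek et al., 1996). It includes Dirichlet scores and their finite mixtures.

The models that arise are conditional versions of the staged trees of Smith and Anderson (2008).

**Definition** *A staged model has a finite set of stages, each a free positive distribution on two or more outcomes. Each row is either a fixed distribution or is described by a rooted tree whose leaves are the $k$ states of $Y$. Every inner node of a tree is assigned a stage, and its outgoing edges are matched with the outcomes of that stage. No stage occurs twice in one tree. The probability of a state is the product of the probabilities along its path.*

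A decision graph is the case in which all trees have depth one and rows that share a stage use the same matching. When $Y$ is binary, each row of a staged model is fixed, or equals $(t_s,1-t_s)$ or $(1-t_s,t_s)$ for some stage $s$. The model is then a decision graph with fixed leaves and exchanged states allowed.

Stage probabilities can be recovered as ratios of sums of table entries, so a staged model is closed. Its *pooled estimator* sets each stage probability to the count of that outcome, summed over rows, divided by the total count of the stage.

**Theorem 3** *Let $\mu$ be a prior on strictly positive tables. If $k\ge3$, assume that each row has a marginal density on its simplex. If the score has a closed form, then the support of $\mu$ is a finite union of staged models. Conversely, every nonempty finite union of staged models is the support of a prior whose score has a closed form.*

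Some assumption is needed for $k\ge3$. The single row $(t^2,2t(1-t),(1-t)^2)$, with $t$ uniform, has a closed-form score.

The proof rests on a lemma about the maps

$$\varphi_i(u)=\lambda_i\prod_{h\in\mathcal H}h(u)^{h_i}.\tag{6}$$

Here the $\lambda_i$ are nonzero reals, and $\mathcal H$ is a finite set of nonzero, pairwise non-proportional integer linear forms $h(u)=\sum_ih_iu_i$ whose sum is zero. Huh (2014) showed that rational maximum-likelihood estimators have this *Horn form*. Duarte et al. (2021) showed that staged trees give examples, and constructed others. For tables whose rows are fixed or free, we show that only staged models occur.

**Lemma 3** *Suppose that Equation 6 gives a positive table for all $u$ in a nonempty open set. Suppose that each row $\varphi_x$ is constant or has Zariski-dense image in the hyperplane $\sum_yp_y=1$. Then $\varphi$ is the pooled estimator of a staged model, and every form in $\mathcal H$ is plus or minus a sum of counts.*

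**Proof:** The identities $\sum_y\varphi_{xy}=1$ hold as identities of rational functions. By unique factorization, a row is constant exactly when no form involves its counts.

*An invariance.* Let $\xi_x(u)$ be the vector equal to $\varphi_x(u)$ in row $x$ and zero elsewhere. The matrix $\partial_j\log\varphi_i=\sum_hh_ih_j/h(u)$ is symmetric. Hence the derivative of $\log\varphi_i$ along $\xi_x$ is

$$\sum_y\varphi_{xy}\,\partial_i\log\varphi_{xy}=\partial_i\sum_y\varphi_{xy}=0.$$

Thus $\varphi$, and with it $\xi_x$, is constant on the integral curves of $\xi_x$. These curves are straight lines, and we have the rational identity

$$\varphi(u+t\xi_x(u))=\varphi(u).\tag{7}$$

Fix a nonconstant row $x$. Write $u=(a,v)$, where $a$ holds the counts in that row. Put $a_S=\sum_{y\in S}a_y$, and let $a_+$ be the row total. By density, no form involving row $x$ vanishes identically on $\xi_x(u)$. Letting $t\to\infty$ in Equation 7, and using density and homogeneity, gives

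$$\lambda_{xy}\prod_{h:\,h_{xy}\ne0}h(a,0)^{h_{xy}}=a_y/a_+.\tag{8}$$

*The tree of a row.* Fix a generic $v$. Group the forms involving row $x$ by the direction of $h(a,0)$. Represent each direction by a primitive integer form $\ell$ with at least one positive coefficient, so that $h(a,0)=s_h\ell(a)$. Then

$$\varphi_{xy}=\lambda_{xy}\prod_\ell g_\ell(\ell(a))^{\ell_y},\qquad g_\ell(z)=\prod_{h\text{ in direction }\ell}\big(s_hz+h(0,v)\big)^{s_h}.$$

The factors of $g_\ell$ have distinct roots, because the forms are non-proportional and $v$ is generic. By Equation 8, the degree of $g_\ell$ at infinity is $1$ for $\ell=a_y$, is $-1$ for $\ell=a_+$, and is $0$ otherwise. In the last case $g_\ell$ is nonconstant, so it has a pole.

Consider such an $\ell$, with a pole $z_0$. Let $S$ be the set of states at which $\ell_y$ takes its maximum value $d>0$. Divide $\sum_y\varphi_{xy}=1$ by $g_\ell^d$ and restrict to $\ell(a)=z_0$. We obtain

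$$\sum_{y\in S}\lambda_{xy}\prod_{\ell'\ne\ell}g_{\ell'}(\ell'(a))^{\ell'_y}=0.$$

Let $a$ tend to infinity in this hyperplane along a generic direction $a'\in\ker\ell$. By Equation 8, the terms tend to a common nonzero multiple of $a'_y/a'_+$. Thus $a_S$ vanishes on $\ker\ell$, and so $\ell=a_S$. Every direction is therefore a subset sum, and we write $g_S$ for $g_\ell$.

Suppose that two of these subsets, $S$ and $T$, overlap without being nested. Then both $g_S$ and $g_T$ have degree zero and have poles. Moreover, no third nonempty subset sum lies in the span of $a_S$ and $a_T$. Divide the row identity by $g_Sg_T$, and restrict to the affine subspace where $a_S$ and $a_T$ are at poles. Only the terms with $y\in S\cap T$ remain. The same passage to infinity puts $a_{S\cap T}$ in the span of $a_S$ and $a_T$, a contradiction.

The subsets thus form a tree under inclusion. Its root is the set of all states and its leaves are the singletons.

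*The probabilities on the edges.* Absorb $\lambda_{xy}$ into $g_{\{y\}}$. Define $G_{\{y\}}=g_{\{y\}}(a_y)$ and, for inner nodes,

$$H_S=\sum_{T\text{ a child of }S}G_T,\qquad G_S=g_S(a_S)H_S.$$

At the root, $G_S=1$. If $G_S$ depends only on $a_S$, then so does $H_S$. Its summands involve disjoint sets of counts, so differentiating with respect to counts from two different children gives $H_S''=0$. It follows that each $G_T$ is affine in $a_T$, with the same slope as $H_S$. By descent, this holds throughout the tree. Ascending from the leaves and using the degrees of the $g_S$ shows that all these slopes are nonzero.

Now compare $g_S=G_S/H_S$ with the factorization of $g_S$. Each node $S$ other than the root carries exactly one form $N_S$ with $s_h=1$. Each inner node carries exactly one form $-N_S^+$ with $s_h=-1$. No other forms involve row $x$. Writing $\varphi_x(S)=\sum_{y\in S}\varphi_{xy}$, we have

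$$N_S^+=\sum_{T\text{ a child of }S}N_T,\qquad \frac{\varphi_x(T)}{\varphi_x(S)}=\frac{G_T}{H_S}=\frac{N_T}{N_S^+}.\tag{9}$$

These relations hold for generic $v$, and hence identically.

*Agreement between rows.* Call $-N_S^+$, together with the forms $N_T$ of the children of $S$, the *star* of $S$. The stars of a row partition the forms that involve it.

Call two forms equivalent if their ratio is constant along every vector field $\xi_{x'}$. By Equations 7 and 9, the members of a star are equivalent. Conversely, if $h$ is in the star of $S$ in row $x$, its logarithmic derivative along $\xi_x$ is $\varphi_x(S)/N_S^+\ne0$. An equivalent form must therefore involve row $x$, and must lie in the star of a node $S'$ with

$$\varphi_x(S)/N_S^+=\varphi_x(S')/N_{S'}^+.$$

If $S\ne S'$, we may suppose that $S$ is not an ancestor of $S'$. By Equation 9, $N_S$ is then a factor of the left side and not of the right side, which is impossible.

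Hence the stars are exactly the equivalence classes, and stars from different rows are equal or disjoint. A star has at least three members. Where $\varphi$ is positive, $-N_S^+$ is the only member with its sign, so all rows agree on which member is the total.

Take the stars as stages and the forms $N_T$ as their outcomes. The coefficient of a cell in $N_T$ is one if the path to that cell uses this outcome, and zero otherwise. Equation 9 is therefore the pooled estimator. □

**Proof of Theorem 3:** For positive real vectors $u$, let

$$F(u)=\max_{p\in\operatorname{supp}\mu}\ \sum_iu_i\log p_i.$$

The maximum is attained, and $F$ is convex and continuous. For integer $u$, we have $s^{-1}\log Z(su)\to F(u)$ as $s\to\infty$.

*Separating the terms.* Write $Z=Z_1+\dots+Z_J$ with as few Gamma terms as possible. Each shift ratio $Z_j(u+e_i)/Z_j(u)$ is rational.

Nonzero rational multiples of two different terms must have different shift ratios in some cell. Otherwise their quotient would be a periodic meromorphic function. It would be constant on the count vectors, and the two terms could be merged.

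Fix $j$. Suppose that another term has shift ratio $r(u)$ in a cell $i$ where $Z_j$ has a different ratio. The operation $Z(u)\mapsto Z(u+e_i)-r(u)Z(u)$ removes that term. It multiplies each remaining term by a rational function, which is nonzero for $Z_j$. Repeating this step, we obtain

$$Z_j(u)=\sum_vR_v(u)Z(u+v)$$

outside a hypersurface, for finitely many $v\ge0$ and rational functions $R_v$. Since $0<Z(u+v)\le Z(u)$, the quantities $Z(su)$ and $\max_j|Z_j(su)|$ agree up to a power of $s$, for every generic positive integer vector $u$.

*Growth rates.* For a Gamma term, Stirling's formula and the reflection formula give

$$\frac1s\log|Z_j(su)|=\Big(\sum_l\epsilon_l\ell_l(u)\Big)\log s+\sum_l\epsilon_l\ell_l(u)\log|\ell_l(u)|+(\text{linear in }u)+o(1).$$

If $\sum_l\epsilon_l\ell_l$ is not the zero form, the limit is infinite for generic $u$. It must be $-\infty$ because $Z\le1$, and we discard the term. In each remaining term, add together the proportional signed forms. Its growth rate becomes

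$$F_j(u)=\kappa_j\cdot u+\sum_{h\in\mathcal H_j}h(u)\log|h(u)|,$$

with $\kappa_j$ real and $\mathcal H_j$ as in Equation 6. By homogeneity and continuity,

$$F(u)=\max_jF_j(u)\qquad\text{for all }u>0.\tag{10}$$

Consequently, there are finitely many open sets $U$, with dense union, on each of which $F$ equals one $F_j$ and the forms of $\mathcal H_j$ have constant nonzero signs. The logarithm of any maximizing table is a subgradient of $F$. On $U$ the maximizer is therefore unique and equals $\varphi=\exp\nabla F_j$, which has the form of Equation 6.

*The support.* Let $p$ be in the support, and let $u\to p$ within the union of the sets $U$. The maximizers stay in a compact set of positive tables. Any limit $p'$ satisfies $\sum_ip_i\log p_i'\ge\sum_ip_i\log p_i$, so $p'=p$ by Gibbs' inequality. The support is thus the union of the closures of the sets $\varphi(U)$.

If $k=2$, each of these maps satisfies Lemma 3. If $k\ge3$, a map with a row whose image is not Zariski dense contributes a set of prior probability zero, and we discard it. In both cases, $\mu$ is concentrated on the finitely many staged models supplied by Lemma 3.

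It remains to show that each of these models lies entirely in the support. Its forms have constant signs on the positive orthant, so $F_j(u)=\sum_iu_i\log\varphi_i(u)$ for all $u>0$. A table $p$ in the model satisfies $\varphi(p)=p$. Equation 10 then gives $F(p)\ge\sum_ip_i\log p_i$, and Gibbs' inequality puts $p$ in the support. The union of the models is closed, so it equals the support.

For the converse, independent Dirichlet priors on the stages give one Gamma term (cf. Freeman and Smith, 2011). A mixture of such priors gives any finite union. □

## 6 Closed Forms for Additive Models and EBNCs

A staged model links different rows only through equalities that are visible in two rows at a time. Additive models and EBNCs instead leave each pair of distinct rows free and constrain larger groups. This difference rules out a closed form.

**Corollary 1** *Suppose that $q\ge2$ and that every pair of rows has a joint prior density. If the score has a closed form, then the support contains every positive table.*

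**Proof:** A staged model has prior probability zero if it has a fixed row or if two rows share a stage. By Theorem 3, the support contains a staged model with neither feature. Such a model contains every positive table. □

**Theorem 4** *(a) For an additive model with at least two inputs, no prior with a density in $\mathbf w$ has a closed-form score.*

*(b) Consider an EBNC whose inputs all lie in the Markov blanket of $Y$. Some prior with a density in $\boldsymbol\theta$ has a closed-form score if and only if every two variables of the inner network are adjacent, except possibly for pairs of parents of $Y$. In that case the EBNC is the full table.*

**Proof:** (a) For distinct configurations, the pair of arguments of $f$ is a surjective linear function of $\mathbf w$. Each pair of rows therefore has a density. However, any table in the support whose rows lie in $f(\Omega)$ satisfies

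$$f^{-1}(p_{00})+f^{-1}(p_{11})=f^{-1}(p_{10})+f^{-1}(p_{01}),$$

where the subscripts give the first two inputs and the rest are zero. The support thus omits some tables, and Corollary 1 applies.

(b) We may assume that there is at least one input. We first show that any two rows can be assigned arbitrary values. If the two configurations differ on the parents of $Y$, the table of $Y$ suffices. Otherwise, they select different entries in the table of some child. The ratio of those entries can be set freely for each $y$. By Equation 5, this makes the difference between the two log-odds vectors arbitrary, and the table of $Y$ then sets one of them.

The map from $\boldsymbol\theta$ to the pair of rows is thus analytic and onto, with connected domain. By Sard's theorem and analyticity, it has full rank almost everywhere. The pair therefore has a density. By Corollary 1, a closed form implies that the EBNC is dense in the set of all tables.

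Let $X_j$ be the last child of $Y$ in a topological order. It occurs only in its own term of Equation 5. If another input were not a parent of $X_j$, the mixed difference of the log odds in these two inputs would always vanish, contrary to density. Hence all other inputs are parents of $X_j$.

Now approximate any table that does not depend on $X_j$. Along the approximating sequence, the oscillation in $x_j$ of

$$\log\frac{\theta(x_j|\mathbf{pa}_j^y)}{\theta(x_j|\mathbf{pa}_j^1)}$$

tends to zero. Both distributions sum to one, so zero lies between the minimum and maximum of this expression. The term itself therefore tends to zero. It follows that Equation 5, with this term removed, is dense among the tables on the remaining inputs.

Repeat the argument until no children remain. Density then forces every remaining input to be a parent of $Y$. This proves the adjacency condition.

Conversely, under the adjacency condition, the joint distribution of $Y$ and its children given its parents is unrestricted. It can be smoothly reparameterized by $p(y|\mathbf x)$ and the distribution of the children given the parents. Independent Dirichlet priors in these coordinates, and on the tables of the parents, have a density in $\boldsymbol\theta$ and give the usual score for a full table. □

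For example, a naive-Bayes EBNC with two binary inputs already has no closed-form score under any prior density. The same is true of a logistic regression or a leaky noisy-OR with two inputs.

Finally, we note two questions that our proofs leave open. One is whether NP-hardness in Theorem 1 can be strengthened to #P-hardness for every thick prior. The other is whether hardness persists for priors that learn an additive model at a polynomial rate while also placing mass outside it.
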